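# Consistency of robust objectives using one-sided bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holland and Ikeda proposed choosing a regression function by minimizing an M-estimate of the location of its losses, and proved that the minimal value is strongly consistent. In this paper we give a short proof of their theorem from compactness, bounded convergence and the ordinary strong law of large numbers. We check only the sign of the estimating function at a fixed level, for which Wald's classical covering argument is enough. No uniform law of large numbers is used, and the concavity and slope hypotheses of the original theorem can be dropped. We also make explicit the regularity that the theorem needs of the loss and the scale, and show that it cannot simply be omitted.

## 1 Introduction

In regression, a predictor $h$ is selected from a class $\mathcal H$ according to the losses it incurs on a sample $z_1,\ldots,z_n$. When these losses are heavy-tailed, their average is an erratic guide. Holland and Ikeda [7] therefore rank candidates by an M-estimate $\widehat\theta(h)$ of the location of the losses, whose population value $\theta^*(h)$ takes the place of the risk. Their main theorem [7, Theorem 16] says that over a bounded linear model, a minimizer $\widehat h_n$ of $\widehat\theta$ satisfies

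$$\widehat\theta(\widehat h_n)\to\inf_{h\in\mathcal H}\theta^*(h)\quad\text{almost surely.}\tag{1}$$

Their proof first shows that the empirical estimating function converges uniformly over all candidates, locations and scales. It then passes from this function to its root using a lower bound on the slope. The aim of this paper is to prove (1) without either step.

Section 2 discusses earlier work and lists our contributions. Section 3 explains the idea, section 4 gives the formal statements, and section 5 concludes. Complete proofs are in the appendices.

## 2 Background and contributions

**Related work** The only earlier proof of (1) that we know of is the original one. Its core is a uniform law [7, Lemma 14], obtained from step-function approximation, symmetrization, random signs, a Vapnik–Chervonenkis count, Hoeffding's inequality, the Borel–Cantelli lemma and a rate theorem for classes of polynomial discrimination. An argument by contradiction then completes the proof, using a concavity hypothesis and a slope hypothesis. One could shorten this by substituting the uniform law of Jennrich [9] for compact parameter sets. That law, however, is proved by covering the parameter set with upper and lower envelopes at every accuracy, and the passage to the root still needs a margin that is uniform in $h$.

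Several neighbouring results are known. Brownlees et al. [1] bound the excess risk of minimizers of Catoni's estimator by fixing a level and controlling the estimating function there by chaining. Minsker [11] derives consistency of related minimizers from uniform convergence. Both works target the ordinary risk, under moment assumptions. Fasano et al. [4, Theorem 3] prove weak continuity of the minimal M-estimate of *scale* when the population minimizer is unique. Shapiro [12] treats the minimization of law invariant convex risk measures. Among these, the shortfall risk [5] is defined by an equation like ours, but with a convex function in place of a bounded one.

Our ingredients are classical. Locating an M-estimate by the sign of its estimating function goes back at least to Huber [8]. This device already gives the easy upper half of (1) in [7], and we keep that argument. Working at one fixed level follows [1]. Taking envelopes over small balls and extracting a finite cover is due to Wald [14]; see also van der Vaart [13, Theorem 5.14], Dudley [3], and Chafaï and Concordet [2], who stress that it avoids uniform laws. Compactifying the parameter set for this purpose appears in Kiefer and Wolfowitz [10]. Wald's theorem concerns objectives that are sample averages, which $\widehat\theta$ is not, so we apply his argument to the estimating function instead.

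**Our contributions** What we add is the observation that these ingredients alone give the whole theorem. Specifically, we provide:

- A self-contained proof of (1) that uses a single one-sided cover at each level, with no uniform convergence and no slope estimate.
- A stronger statement, free of the concavity and slope hypotheses, and not confined to linear models.
- A treatment of scales that depend on the observation, which the uniform law of [7] does not cover, with an example showing that they cannot be arbitrary.

## 3 Reducing consistency to a sign check

This section is informal, and the proofs do not depend on it.

**Issues to overcome** The estimate $\widehat\theta(h)$ is the root in $t$ of an average $n^{-1}\sum_i f_{h,t}(z_i)$ of bounded scores, each decreasing in $t$. There are two obstacles to (1): the objective is defined implicitly, and it is evaluated at a random candidate.

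**Deriving a one-sided bound** The first obstacle disappears if we ask only on which side of a fixed level $t$ the root lies:

$$\widehat\theta(h)>t\iff\frac1n\sum_{i=1}^n f_{h,t}(z_i)>0.$$

For the second, take $t$ below the optimal population value, so that every score $f_{h,t}$ has positive mean. The infimum of the scores over a small enough ball of candidates still has positive mean, and finitely many such balls cover the model. Hence finitely many sample averages certify that $\widehat\theta(h)>t$ for all $h$ at once, wherever $\widehat h_n$ falls.

## 4 Analysis of convergence

We set up the problem in 4.1, define the objectives in 4.2, and state the consistency theorem in 4.3.

### 4.1 Preliminaries

**Data model** Observations $z_i=(x_i,y_i)\in\mathbb R^{d+1}$ are independent with common law $\mu$, and $\mu_n$ is the empirical measure of the first $n$. "Eventually" means for all sufficiently large $n$.

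**Loss and scale** Each $h$ in the non-empty class $\mathcal H$ has a loss $l(h;z)\in[0,\infty)$ and a scale $s_h(z)$, both measurable in $z$. As in [7, Theorem 16], the scale is fixed in advance, and we assume throughout that

$$0<s_1\le s_h(z)\le s_2<\infty.\tag{2}$$

**Definition 1** (Robust objective [7]). A function $\rho:\mathbb R\to[0,\infty)$ *specifies a robust objective* if it is even and twice differentiable with $\rho''>0$, and if $\rho(u)/u^2\to1/2$ as $u\to0$ and $\rho(u)=O(|u|)$ as $|u|\to\infty$. We fix such a $\rho$ and write $\psi:=\rho'$.

### 4.2 Existence of valid estimates

The objectives $\theta^*(h)$ and $\widehat\theta(h)$ are M-estimates of location (see [6] for background). They are introduced in [7] as the minimizers of

$$t\mapsto\mathbf E_\nu\,\rho\left(\frac{l(h;z)-t}{s_h(z)}\right),\qquad\nu=\mu,\ \mu_n.\tag{3}$$

We work with the corresponding estimating equations. Fix $a\in\{0,1\}$ and define the *score*

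$$f_{h,t}(z):=s_h(z)^{-a}\,\psi\left(\frac{l(h;z)-t}{s_h(z)}\right).\tag{4}$$

Differentiating (3) leads to $a=1$, while the proofs in [7] use $a=0$. The two choices give the same roots when the scale is free of $z$, and all our results hold for both.

**Lemma 2** (Sign rule). *The scores are uniformly bounded. For each $h\in\mathcal H$ there are unique numbers $\theta^*(h),\widehat\theta(h)\ge0$ such that for all $t\in\mathbb R$,*

$$\operatorname{sign}\mathbf E_\mu f_{h,t}=\operatorname{sign}(\theta^*(h)-t),\qquad\operatorname{sign}\mathbf E_{\mu_n}f_{h,t}=\operatorname{sign}(\widehat\theta(h)-t).\tag{5}$$

*For $a=1$ they are the unique minimizers of (3), whenever (3) is finite.*

We take (5) as the definition of the objectives, so the loss need not have any moments. The optimal values are

$$\theta^*(\mathcal H):=\inf_{h\in\mathcal H}\theta^*(h),\qquad\widehat\theta(\mathcal H):=\inf_{h\in\mathcal H}\widehat\theta(h).$$

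### 4.3 Statistical convergence

The proof uses just one property of the model.

**Definition 3** (Precompact model). The model is *precompact* if $\mathcal H$ can be identified with a dense subset of a compact metric space $K$ in such a way that, for every $z$, the maps $h\mapsto l(h;z)$ and $h\mapsto s_h(z)$ extend to continuous real functions on $K$.

The model considered in [7] is

$$\mathcal H=\Big\{\sum_{j=1}^k w_j\varphi_j:w\in\mathcal W\Big\},\qquad\mathcal W\subset\mathbb R^k\text{ bounded},\tag{6}$$

for given real functions $\varphi_1,\ldots,\varphi_k$ on $\mathbb R^d$. Let $\overline{\mathcal H}$ be its closure in the finite-dimensional span of the $\varphi_j$.

**Proposition 4** (Bounded linear models). *Let $\mathcal H$ be as in (6), with $l(\cdot;z)$ continuous on $\overline{\mathcal H}$ for each $z$. The model is precompact if either*

*(a) $h\mapsto s_h(z)$ extends continuously to $\overline{\mathcal H}$ for each $z$, or*

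*(b) $s_h$ is free of $z$, with arbitrary dependence on $h$.*

Since $h\mapsto h(x)$ is linear, every loss that is continuous in the prediction $h(x)$ qualifies, including the quadratic, absolute, Huber and quantile losses. No continuity in $z$ is required, and the $\varphi_j$ may be unbounded.

**Theorem 5** (Strong consistency). *Let $\rho$ specify a robust objective and let the scale satisfy (2). For every precompact model, and in particular for those of Proposition 4,*

$$\mathbf P\Big\{\lim_{n\to\infty}\widehat\theta(\mathcal H)=\theta^*(\mathcal H)\Big\}=1.$$

*Thus any minimizers $\widehat h_n$ of $\widehat\theta$ on $\mathcal H$ satisfy $\widehat\theta(\widehat h_n)\to\theta^*(\mathcal H)$ almost surely.*

*Remark* 6 (Relation to the original statement). Theorem 16 of [7] reaches this conclusion for the model (6), under (2) and two further hypotheses:

$$\psi\text{ is concave on }\mathbb R_+,\qquad\inf_{h\in\mathcal H}\mathbf E_\mu\,\psi'(l(h;z)/s_1)>0.\tag{7}$$

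Regularity in $h$ is not repeated in that statement, but is inherited from the two results on which its proof rests. The existence of $\widehat h_n$ [7, Theorem 10] assumes a scale continuous in $h$, and its proof uses a continuous loss and a closed $\mathcal H$. This falls under case (a). The uniform law [7, Lemma 14] is stated for scales free of $z$ and is written out for the quadratic loss. This falls under case (b). Theorem 5 covers each setting separately, without (7). ■

The theorem also controls the population performance of the selected candidate.

**Corollary 7** (Performance of the minimizer). *In the setting of Theorem 5, $\theta^*(\widehat h_n)\to\theta^*(\mathcal H)$ almost surely.*

Finally, no proof can dispense with regularity in $h$ altogether.

**Proposition 8** (Need for regularity). *There is a model (6) with quadratic loss and a measurable scale satisfying (2) and (7), for which $\widehat h_n$ exists almost surely but (1) fails. The same can happen with a constant scale and a merely measurable loss.*

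## 5 Concluding remarks

Consistency of the minimal robust loss depends only on the sign of the estimating function at fixed levels, and finitely many sample averages determine that sign. Of $\psi$, the proof of Theorem 5 uses only that it is bounded, continuous, strictly increasing and zero at the origin. Independence enters only through the strong law, so by Birkhoff's ergodic theorem the result also holds for stationary ergodic data.

The argument bypasses the uniform law of [7] and does not reprove it. Combinatorial methods of that kind remain the natural tool for distribution-free rates, unbounded parameter sets and discontinuous losses.

## A Proofs of results in the main text

*Proof of Lemma 2.* The function $\psi$ is odd, continuous and strictly increasing. It is bounded, since $u\psi(u)\le\rho(2u)-\rho(u)=O(u)$ as $u\to\infty$. By (2), the scores are therefore uniformly bounded.

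For $\nu=\mu$ or $\mu_n$, the map $t\mapsto\mathbf E_\nu f_{h,t}$ is strictly decreasing, and it is non-negative at $t=0$ because $l\ge0$. By bounded convergence it is continuous and has a negative limit as $t\to\infty$. It thus has a unique root, which is non-negative, and (5) follows.

Since $\psi$ is bounded, a finite (3) may be differentiated under the integral. Its derivative is $-\mathbf E_\nu f_{h,t}$ with $a=1$, so the root is its unique minimizer. □

*Proof of Proposition 4.* The set $\overline{\mathcal H}$ is compact. In case (a), take $K=\overline{\mathcal H}$. In case (b), identify $h$ with the pair $(h,s_h)$, and let $K$ be the closure of these pairs in $\overline{\mathcal H}\times[s_1,s_2]$. The required extensions are $(h,s)\mapsto l(h;z)$ and $(h,s)\mapsto s$. □

*Proof of Theorem 5.* Write $\theta_0:=\theta^*(\mathcal H)$, and define $f_{p,t}$ for all $p\in K$ by (4). Since (2) persists on $K$, the scores remain uniformly bounded and strictly decreasing in $t$. They are continuous in $p$, and are measurable in $z$ as pointwise limits of scores from $\mathcal H$.

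Let $t>\theta_0$, and pick $h\in\mathcal H$ with $\theta^*(h)<t$. Then $\mathbf E_\mu f_{h,t}<0$ by (5). By the strong law, almost surely $\mathbf E_{\mu_n}f_{h,t}<0$ eventually, and then $\widehat\theta(\mathcal H)\le\widehat\theta(h)<t$.

Now let $t<\theta_0$. By (5), $\mathbf E_\mu f_{p,\theta_0}\ge0$ for all $p\in\mathcal H$, and by density and bounded convergence the same holds for all $p\in K$. Strict monotonicity gives

$$\mathbf E_\mu f_{p,t}>0,\qquad p\in K.$$

For an open ball $B$ in $K$, put $g_B:=\inf_{q\in B}f_{q,t}$. This function is bounded, and it is measurable because the infimum may be taken over a countable dense subset of $B$. As $B$ shrinks to its centre $p$, we have $g_B\to f_{p,t}$ pointwise. By bounded convergence, every $p\in K$ is thus the centre of a ball $B$ with $\mathbf E_\mu g_B>0$. Finitely many such balls $B_1,\ldots,B_N$ cover $K$. By the strong law, almost surely

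$$\inf_{h\in\mathcal H}\mathbf E_{\mu_n}f_{h,t}\ \ge\ \min_{j\le N}\mathbf E_{\mu_n}g_{B_j}\ \longrightarrow\ \min_{j\le N}\mathbf E_\mu g_{B_j}>0,$$

so $\widehat\theta(\mathcal H)\ge t$ eventually, by (5).

Taking $t=\theta_0\pm1/m$ for $m=1,2,\ldots$ completes the proof. □

We note that $\widehat\theta(\mathcal H)$ is measurable: the event $\{\widehat\theta(\mathcal H)\ge t\}$ is the intersection of the events $\{\mathbf E_{\mu_n}f_{h,t}\ge0\}$ over a countable subset of $\mathcal H$ that is dense in $K$.

*Proof of Corollary 7.* For $m\in\mathbb N$, let $\mathcal H_m:=\{h\in\mathcal H:\theta^*(h)\ge\theta^*(\mathcal H)+1/m\}$. If this class is non-empty, its closure in $K$ shows that it is precompact. Theorem 5 then gives, almost surely,

$$\lim_n\widehat\theta(\mathcal H_m)\ge\theta^*(\mathcal H)+1/m>\lim_n\widehat\theta(\widehat h_n).$$

Hence almost surely, for every $m$, we have $\widehat h_n\notin\mathcal H_m$ eventually. □

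## B One-dimensional example

Here we prove Proposition 8, taking $\rho=\log\cosh$, so that $\psi=\tanh$.

**Data generation** Let $x$ be uniform on $[0,1]$, and let $y$ be independent of $x$ and uniform on $\{0,1\}$. Take $\mathcal H=\{h_m:m\in\mathbb N\}$ with $h_m(x)=\max(x-1,0)/m$, which has the form (6). Every candidate has quadratic loss $y$ almost surely.

Let $A_1,A_2,\ldots$ list the sets obtained, for some $r\in\mathbb N$, by cutting $[0,1]$ into $2r$ equal closed intervals and keeping $r$ of them. Each $A_m$ has length $1/2$, and every finite subset of $[0,1]$ lies in some $A_m$.

**Irregular scale** For a Borel set $A\subset[0,1]$, let $s^A(x,y)=2$ if $x\in A$ and $y=1$, and $s^A(x,y)=1$ otherwise. Give $h_m$ the scale $s^{A_m}$. Then (2) holds with $s_1=1$ and $s_2=2$. Condition (7) holds because $\tanh$ is concave on $\mathbb R_+$ and the losses lie in $[0,1]$ almost surely.

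If $A$ has length $q$, the mean score under $s^A$ is

$$G_q(t)=\tfrac12\Big[\psi(-t)+(1-q)\,\psi(1-t)+q\,2^{-a}\psi\big((1-t)/2\big)\Big],$$

whose root $t_q$ lies in $(0,1)$. Since

$$2^{-a}\psi\big((1-t)/2\big)<\psi(1-t),\qquad t<1,\tag{8}$$

we have $t_1<t_{1/2}=\theta^*(\mathcal H)$.

Let $\widetilde\theta_n\in[0,1]$ be the empirical root under the scale $s^{[0,1]}$. By (8), at each level $t\le1$ the score of $h_m$ at each sample point is at least the score under this scale. Hence $\widehat\theta(h_m)\ge\widetilde\theta_n$, with equality whenever $A_m$ contains $x_1,\ldots,x_n$. A minimizer therefore exists, and Theorem 5, applied to a single candidate with scale $s^{[0,1]}$, gives

$$\widehat\theta(\widehat h_n)=\widetilde\theta_n\to t_1<\theta^*(\mathcal H)\quad\text{almost surely.}$$

Since $\mathcal H$ is discrete, this scale is even continuous on $\mathcal H$. This is why case (a) of Proposition 4 refers to the closure.

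**Irregular loss** Take instead the constant scale $1$ and the loss $l(h_m;z)=I\{x\notin A_m\}$. Again (2) and (7) hold. Here $\theta^*(h_m)=1/2$ for every $m$, while $\widehat\theta(h_m)=0$ whenever $A_m$ contains $x_1,\ldots,x_n$. Thus $\widehat\theta(\widehat h_n)=0$ for all $n$, and (1) fails. □
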